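\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\title{Coalitional Manipulation Strategies for the Rank-Maximal Matching Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study manipulation by a group of applicants in the rank-maximal matching
problem. A central authority collects preference lists and may return any
rank-maximal matching. The manipulators know the other lists, and each of them
must submit a list that ranks all $N$ posts without gaps. For one manipulator,
Ghosal and Paluch gave a polynomial-time strategy `min max', which optimizes the
worst post that he may receive. We extend their result to coalitions of $k$
manipulators.

We characterize the assignments that a coalition can force in every rank-maximal
matching. For arbitrary $k$, a given assignment can be tested in polynomial time,
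and at most $N^k$ tests yield a strategy `min max'. For $k=1$ the whole problem is
solved within the time bound of Irving et al.\ for finding one rank-maximal
matching. If the honest applicants also rank all posts and there are at least as
many posts as applicants, then any $k-1$ manipulators can force any distinct posts
they like, provided that the last one accepts a leftover post. This statement and
the characterization hold for every rule that maximizes a sum of positive, strictly
decreasing rank weights. Finally, for rank-maximal matchings with $k$ part of the
input, `min max' is NP-hard and W[1]-hard in $k$, and under the Exponential Time
Hypothesis the exponent $k$ cannot be reduced to $o(k/\log k)$. These lower bounds
hold even if all lists are full and have no ties.
\end{abstract}

\section{Introduction}

An instance of the rank-maximal matching problem consists of applicants, posts and
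one preference list per applicant. A list ranks some of the posts, possibly with
ties, and rank one is the best. Lists have no gaps, that is, the ranks used in a
list form an initial segment of $1,2,\ldots$. A list is {\em full} if it contains
every post and {\em strict} if it has no ties. We regard an instance as a bipartite
graph with ranks on the edges. The {\em signature} of a matching records how many of
its edges have rank one, how many have rank two, and so on. A matching with the
lexicographically largest signature is {\em rank-maximal}.

Let $G=(A\cup P,\mathcal E)$, with $\mathcal E\neq\emptyset$, be the graph formed by
the honest applicants and the posts, and let $N=|P|$. In addition there is a
coalition $C$ of $k$ applicants, $1\le k\le N$, whom we call {\em members}. They
know $G$ and jointly choose a {\em report} $L$, which consists of one full list for
each member. Ties are permitted. Adding these lists to $G$ gives a graph $G_L$, and
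the central authority is free to return any rank-maximal matching of $G_L$.

The {\em value} of $L$ is the largest rank, measured in the true lists, of a post
that some member receives in some rank-maximal matching of $G_L$. It is infinite if
a member may stay unmatched or receive a post missing from his true list. A report
of minimum value is a {\em strategy `min max'}. For $k=1$ this is the problem solved
by the main theorem of Ghosal and Paluch~\cite{GP}.

We put $n=|A|+N+k$ and $m=|\mathcal E|+n$. The largest rank in $G$ is denoted by
$r$, and the largest rank in a rank-maximal matching of $G$ by $c$. Thus
$c\le r\le N$.

\medskip
\noindent\textbf{Our Contribution:} We determine which assignments a coalition can
force, how to force them, and how hard it is to choose the best one.

We begin in Section~\ref{sec:leftover} with a simple strategy `leftover'. It applies
when the honest lists are full and $N\ge |A|+k$. One member takes a post that nobody
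needs, and the other $k-1$ members receive any distinct posts of their choice
(Theorem~\ref{thm:leftover}). Under these two assumptions, a manipulator with one
accomplice can therefore always guarantee his first choice.

Section~\ref{sec:minmax} contains the main result, which needs neither assumption.
To decide whether the coalition can force a set $T$ of $k$ posts, we merge $T$ into
a single post, sort the other posts by their marginal value to the honest
applicants, and check $N-k+1$ inequalities (Theorem~\ref{thm:merge}). The sorted
order also gives the lists to be submitted. The test takes $O(\min(r\sqrt n,n)m)$
time for every $k$, and at most $N^k$ tests give a strategy `min max'
(Theorem~\ref{thm:time}).

The result improves on~\cite{GP} already for $k=1$. The algorithm there, for which
no running time is stated, treats the candidate posts one by one, and for each of
them it may examine a separate rank-maximal matching instance for every other post.
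We show that the posts a single manipulator can force are exactly those whose
marginal value is below a threshold. We find all of them, together with a strategy
`min max', in total time $O(\min(c\sqrt n,n)m)$. This is the bound of Irving et
al.~\cite{IKMMP} for computing one rank-maximal matching. Moreover,
Theorems~\ref{thm:leftover} and~\ref{thm:merge} hold for all positive, strictly
decreasing rank weights, so they also cover fair and rank-minimizing matchings.

In Section~\ref{sec:hard} we show that the search over sets of posts cannot be
avoided, even if all lists are strict and full (Theorem~\ref{thm:hard}). It is
NP-hard to distinguish an optimal value of at most $6$ from one greater than $N/3$.
The problem is W[1]-hard in $k$, and under the Exponential Time Hypothesis (ETH) our
exponent is optimal up to a factor of $O(\log k)$.

\medskip
\noindent\textbf{Previous and related work.} The closest work is~\cite{GP}. Two
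ideas used below come from that paper: the desired post is followed by posts which
the manipulator is in no danger of receiving, and the list of an honest applicant
can serve as a template. Our computation of marginal values is a variant of the
algorithm of Irving et al.~\cite{IKMMP}. Building dual solutions rank by rank is a
known technique for this family of problems, see Kavitha and Shah~\cite{KS},
Michail~\cite{Michail} and Huang et al.~\cite{HKMM}. The link between marginal
values and dual solutions is due to Demange~\cite{Demange} and
Leonard~\cite{Leonard}.

Incentives of a single applicant have also been studied for other rules that
optimize over ranks. Aksoy et al.~\cite{Aksoy} discuss strategic behaviour under
mechanisms based on the Hungarian algorithm. Troyan~\cite{Troyan} shows that the
rank-minimizing mechanism is not obviously manipulable. For the same mechanism,
Tasnim et al.~\cite{Tasnim} derive a best response under a simplified cost function
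and extend it to a heuristic. P\'apai~\cite{Papai} asks when an attainable post can
be attained by listing it alone. Her analysis uses invariance of the outcome under
moving the obtained post to the top, and Lemma~\ref{lem:promote} rests on the same
operation. Nasre~\cite{Nasre} gives cheating strategies for popular matchings.

Coalitions and accomplices have been considered for stable matchings, among others
by Huang~\cite{Huang}, Shen et al.~\cite{SDT} and Hosseini et al.~\cite{HUV}. We are
not aware of an earlier treatment of the coalitional problem for rank-maximal
matchings. Our reduction borrows the padding idea from the hardness proof for
finding small Hall sets by Gaspers et al.~\cite{Gaspers}.

\section{Background}\label{sec:background}

Fix a maximum matching of a bipartite graph $F$ on applicants and posts. A vertex is
{\em even} or {\em odd} if it is reached from an unmatched vertex by an alternating
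path of even or odd length, respectively, and {\em unreachable} otherwise. Let
$K(F)$ consist of the odd applicants and the posts that are not even. The following
is a standard consequence of this decomposition, see e.g.~\cite{IKMMP}.

\begin{lemma}\label{lem:konig}
The set $K(F)$ contains an endpoint of every edge of $F$, and its size is that of a
maximum matching. A post lies in $K(F)$ if and only if every maximum matching of $F$
matches it.
\end{lemma}

\subsection{Rank Weights and Prices}

Let $w_1>w_2>\dots>w_N>0$ and give every edge $(a,p)$ of rank $i$ the weight
$w(a,p)=w_i$. A matching of maximum weight in a graph $H$ is called {\em optimal},
and its weight is denoted by $W(H)$. Put $B=n+1$. The {\em rank-maximal weights} are
\begin{equation}\label{eq:weights}
w_j=\sum_{i=j}^{N}B^{N-i}.
\end{equation}
With them a matching has weight $\sum_i \nu_iB^{N-i}$, where $\nu_i<B$ is the number
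of its edges of rank at most $i$. Hence the optimal matchings are exactly the
rank-maximal ones. Note that $w_j-w_{j+1}=B^{N-j}>w_{j+1}$.

Other weights give other rules. The choice $w_j=B^N-B^{j-1}$ gives the fair
matchings~\cite{HKMM}, and $w_j=BN-j$ gives the rank-minimizing matchings, i.e., the
maximum matchings of least total rank. Unless stated otherwise the weights are
arbitrary, and the value of a report refers to optimal matchings.

A {\em cover} of $H$ is a function $y\ge0$ on the vertices such that
$y(a)+y(p)\ge w(a,p)$ for every edge. An edge is {\em tight} if equality holds and
{\em slack} otherwise. The {\em cost} of $y$ is $\sum_v y(v)$, and a cover of least
cost is {\em optimal}.

\begin{definition}
The {\em price} of a post $q$ in $H$ is $\pi(q)=W(H)-W(H-q)$.
\end{definition}

Prices are nonnegative, and $\pi(q)>0$ holds exactly when every optimal matching
matches $q$. The first part of the next lemma is Egerv\'ary's theorem with
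complementary slackness~\cite[Chapter~17]{Schrijver}. The second part is due to
Demange~\cite{Demange} and Leonard~\cite{Leonard}.

\begin{lemma}\label{lem:dual}
Let $H$ be a weighted bipartite graph.
\begin{enumerate}
\item An optimal cover has cost $W(H)$. A matching $M$ and a cover $y$ are both
optimal if and only if all edges of $M$ are tight and $M$ matches every vertex $v$
with $y(v)>0$.
\item Every optimal cover satisfies $y(q)\le\pi(q)$ for all posts $q$, and some
optimal cover satisfies $y(q)=\pi(q)$ for all posts $q$.
\end{enumerate}
\end{lemma}

\section{Properties of a Report and Strategy `leftover'}\label{sec:leftover}

\begin{definition}
A {\em target} is an injection $\mu\colon C\to P$, also viewed as a set of $k$ edges.
A report $L$ {\em secures} $\mu$ if every optimal matching of $G_L$ contains $\mu$.
A target is {\em securable} if some report secures it.
\end{definition}

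We first show that, as far as worst outcomes are concerned, the coalition gains
nothing from ties or from leaving a choice to the authority. The graphs $G_L$ all
have the same edges, so we can compare their matchings directly.

\begin{lemma}\label{lem:promote}
Suppose that every optimal matching of $G_L$ matches all members. Then there is a
report $L'$ with strict lists such that every optimal matching of $G_{L'}$ is
optimal in $G_L$ and gives each member the first post of his list in $L'$.
\end{lemma}

\begin{proof}
Let an optimal matching $M$ match a member $u$ to $p$. To {\em promote} $p$, replace
the list of $u$ by a strict list that starts with $p$ and keeps the other posts in
their old order, with ties broken arbitrarily. The weight of $(u,p)$ grows by some
$\Delta\ge0$. A post $q\ne p$ of old rank $i$ was strictly preceded by at least
$i-1$ posts, because the list had no gaps. These posts still precede $q$, so the
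weight of $(u,q)$ does not grow.

Thus $M$ gains $\Delta$ and no matching gains more. It follows that every matching
that is optimal after the change was optimal before and gained exactly $\Delta$. If
$\Delta>0$, every such matching contains $(u,p)$.

After one promotion the list of $u$ is strict. If some optimal matching now gives
$u$ a post other than his first one, we promote that post, and this time $\Delta>0$.
In either case $u$ ends up with his first post in every optimal matching. We treat
the members in turn. The set of optimal matchings can only shrink, so every member
stays matched and the members already treated keep their posts. \qed
\end{proof}

\begin{corollary}\label{cor:targets}
The value of a strategy `min max' is the minimum, over all securable targets $\mu$,
of the largest true rank that a member $u$ assigns to $\mu(u)$.
\end{corollary}

Let $\mu$ be a target with image $T$, and let $q_1,\ldots,q_{N-k}$ be an ordering of
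$P\setminus T$. In the {\em standard report} for $\mu$ and this ordering, member $u$
submits the strict list
\[
\mu(u),\quad\text{the other posts of $T$ in any order},\quad q_1,\ldots,q_{N-k}.
\]
In particular, every member gives $q_j$ the rank $k+j$.

\begin{lemma}\label{lem:certificate}
Let $y$ be an optimal cover of $G-T$ and let $0<\delta\le w_1$. Suppose that
\begin{enumerate}
\item $y(a)+w_1-\delta\ge w(a,p)$ for every edge $(a,p)$ of $G$ with $p\in T$, and
\item $y(q_j)+\delta>w_{k+j}$ for $1\le j\le N-k$.
\end{enumerate}
Then the standard report $L$ secures $\mu$.
\end{lemma}

\begin{proof}
Extend $y$ by $\delta$ on $C$ and by $w_1-\delta$ on $T$. The two conditions show
that this is a cover of $G_L$ in which the only tight edge at a member $u$ is
$(u,\mu(u))$. Its cost is $W(G-T)+kw_1$. This is also the weight of the union of
$\mu$ and an optimal matching of $G-T$, so the cover is optimal. Since $\delta>0$,
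Lemma~\ref{lem:dual} shows that every optimal matching of $G_L$ matches each member
along a tight edge. \qed
\end{proof}

The lemma leads to our first strategy. The coalition selects a set $S$ of $k-1$
posts for $k-1$ of its members, and the remaining member acts as an accomplice.

\begin{algorithm}[ht]
\caption{Strategy `leftover'}\label{alg:leftover}
\begin{algorithmic}[1]
\State Compute an optimal matching $M$ and an optimal cover $y$ of $G-S$
\State Assign to the accomplice a post $z\notin S$ that is unmatched in $M$
\State Let $a^*$ be an honest applicant with the smallest value of $y$
\State Order $P\setminus(S\cup\{z\})$ as in the list of $a^*$, breaking ties arbitrarily
\State \Return the standard report for this ordering
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:leftover}
Suppose that all honest lists are full and $N\ge|A|+k$. Then every assignment of
distinct posts to $k-1$ members extends to a securable target, and
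Algorithm~\ref{alg:leftover} returns a report that secures it.
\end{theorem}

\begin{proof}
The graph $G-S$ has more posts than applicants, so $z$ exists, and $y(z)=0$ by
Lemma~\ref{lem:dual}. Let $T=S\cup\{z\}$. Since $M$ is a matching of $G-T$, the
restriction of $y$ is an optimal cover of $G-T$.

Put $\delta=y(a^*)$. The list of $a^*$ contains $z$, so $\delta\ge w(a^*,z)>0$.
Hence $M$ matches $a^*$ along a tight edge, which gives $\delta\le w_1$. Condition~1
of Lemma~\ref{lem:certificate} holds because $y(a)\ge\delta$ for all $a\in A$.

For condition~2, let $i$ be the rank of $q_j$ in the list of $a^*$. He strictly
prefers at least $i-1$ posts to $q_j$, and they all lie in the set
$T\cup\{q_1,\ldots,q_{j-1}\}$ of size $k+j-1$. Therefore $k+j\ge i$. If he strictly
prefers $z$ to $q_j$, then $w_{k+j}\le w_i<w(a^*,z)\le\delta$. Otherwise $z$ is a
further element of that set, so $k+j>i$ and $w_{k+j}<w_i\le\delta+y(q_j)$. \qed
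\end{proof}

\section{Example of Strategy `leftover' Not Being Optimal}

Consider rank-maximal matchings in the instance of Figure~\ref{fig:example}. The true
list of member $u_i$ coincides with that of the honest applicant $a_i$. Telling the
truth has value $2$, since $u_i$ and $a_i$ can exchange posts. In strategy `leftover'
the accomplice receives $p_2$ or $p_4$, so its value is at least $2$.

The falsified lists on the right have value $1$. Indeed, the best signature is
$(2,2,0,0)$. It requires $p_2$ and $p_4$ to be matched at rank two, hence to $a_1$
and $a_2$, which leaves $p_1$ to $u_1$ and $p_3$ to $u_2$. Here each member uses the
post of the other to push $p_2$ and $p_4$ down his own list.

\begin{figure}[ht]
\[
\begin{array}{c@{\quad}cccc}
a_1: & p_1 & \underline{p_2} & p_3 & p_4\\
a_2: & p_3 & \underline{p_4} & p_1 & p_2
\end{array}
\qquad\qquad
\begin{array}{c@{\quad}cccc}
u_1: & \underline{p_1} & p_3 & p_2 & p_4\\
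u_2: & \underline{p_3} & p_1 & p_2 & p_4
\end{array}
\]
\caption{Honest lists (left) and an optimal report (right). The unique rank-maximal
matching is underlined.}\label{fig:example}
\end{figure}

\section{Strategy `min max'}\label{sec:minmax}

By Corollary~\ref{cor:targets} it remains to recognize the securable targets. We
characterize them through prices and then compute the prices for the rank-maximal
weights.

\subsection{Merging the Target Posts}

\begin{definition}
For a nonempty set $T\subseteq P$, the graph $G/T$ is obtained from $G$ by replacing
the posts of $T$ with one post $\tau$. An applicant is adjacent to $\tau$ if he lists
a post of $T$, and this edge has the best rank that he gives to such a post. All
other edges keep their ranks.
\end{definition}

Deleting $\tau$ from $G/T$ gives $G-T$. The ranks in $G/T$ may have gaps, which will
not matter.

\begin{theorem}\label{thm:merge}
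Let $w_1>\dots>w_N>0$ be arbitrary and let $\mu$ be a target with image $T$. Let
$\pi$ denote the prices in $G/T$, and let $q_1,\ldots,q_{N-k}$ be the posts outside
$T$ in order of nonincreasing price. Then $\mu$ is securable if and only if
\begin{equation}\label{eq:test}
\pi(\tau)<w_1\quad\text{and}\quad
\pi(\tau)-\pi(q_j)<w_1-w_{k+j}\ \text{ for } 1\le j\le N-k.
\end{equation}
In that case the standard report for this ordering secures $\mu$. In particular,
securability depends only on $T$.
\end{theorem}

\begin{proof}
Assume~\eqref{eq:test}. By Lemma~\ref{lem:dual} there is an optimal cover $y$ of
$G/T$ that equals $\pi$ on the posts. Its restriction to $G-T$ has cost
$W(G/T)-\pi(\tau)=W(G-T)$ and is therefore optimal. Put $\delta=w_1-\pi(\tau)$, so
that $0<\delta\le w_1$. For an edge $(a,p)$ of $G$ with $p\in T$ we have
$y(a)+\pi(\tau)\ge w(a,\tau)\ge w(a,p)$. This is condition~1 of
Lemma~\ref{lem:certificate}, and condition~2 is the second part of~\eqref{eq:test}.
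Hence the standard report secures $\mu$.

Conversely, let $L$ secure $\mu$. By Lemma~\ref{lem:promote} we may assume that the
list of each member $u$ is strict and starts with $\mu(u)$. Then
$W(G_L)=W(G-T)+kw_1$.

Lower the weights of the edges of $\mu$ by $\varepsilon$, where
$0<\varepsilon<w_1$. No matching that misses an edge of $\mu$ was optimal, so for
small enough $\varepsilon$ the optimal matchings remain optimal. Take an optimal
cover for the lowered weights and add $\varepsilon$ at every member. We obtain a
cover $y$ of $G_L$, for the original weights, of cost $W(G_L)$. It is positive on
$C$, the edges of $\mu$ are tight, and all other edges at members are slack. As $y$
sums to $kw_1$ on $C\cup T$, its restriction to $G-T$ has cost $W(G-T)$.

Choose a member $u$ with the smallest value $\delta=y(u)>0$. Every $p\in T$ has
$y(p)\le w_1-\delta$. Hence the restriction of $y$ to $G-T$, extended by the value
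$w_1-\delta$ at $\tau$, is a cover of $G/T$. Its cost is $W(G-T)+w_1-\delta$, which
shows that $\pi(\tau)\le w_1-\delta<w_1$. Omitting a post $q\notin T$ from this cover
leaves a cover of $G/T-q$, and therefore
\[
\pi(\tau)-\pi(q)=W(G/T-q)-W(G-T)\le w_1-\delta-y(q).
\]

Fix $j$. At least $j$ of the first $k+j$ posts on the list of $u$ lie outside $T$.
For each such post $q$ the edge $(u,q)$ is slack, so $\delta+y(q)>w_{k+j}$ and
$\pi(\tau)-\pi(q)<w_1-w_{k+j}$. Since this inequality holds for $j$ posts outside
$T$, it holds for the one with the $j$-th highest price. \qed
\end{proof}

For $k=1$ the graph $G/T$ is $G$ itself, whatever the target. One computation of
prices then settles all targets.

\begin{corollary}\label{cor:threshold}
Let $k=1$ and let $p_1,\ldots,p_N$ be the posts in order of nonincreasing price in
$G$. Define
\[
\theta=\min\bigl(\{w_1\}\cup\{\pi(p_i)+w_1-w_i : 2\le i\le N\}\bigr).
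\]
The manipulator can secure a post $p$ if and only if $\pi(p)<\theta$. He does so by
moving $p$ to the front of the list $p_1,\ldots,p_N$.
\end{corollary}

\begin{proof}
Let $p=p_s$. We may take $q_j=p_j$ for $j<s$ and $q_j=p_{j+1}$ for $j\ge s$. The
inequalities of~\eqref{eq:test} with $j<s$ always hold, because their left side is
at most zero. Those with $j\ge s$ say that $\pi(p)<\pi(p_i)+w_1-w_i$ for all $i>s$.
For $2\le i\le s$ this last inequality is automatic, since $\pi(p)\le\pi(p_i)$. \qed
\end{proof}

\subsection{Computing the Prices}

From now on the weights are the rank-maximal weights~\eqref{eq:weights}. Let $H$ be
$G$ or one of the graphs $G/T$. We show that every price has only the digits $0$ and
$1$ in base $B$, and that Algorithm~\ref{alg:prices} produces one digit of all prices
in each phase. The graphs $F_i$ have the same vertices as $H$. Unlike the algorithm
of~\cite{IKMMP}, this one keeps the edges between unreachable applicants and odd
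posts. They occur in no rank-maximal matching, but they matter once a post is
deleted.

\begin{algorithm}[ht]
\caption{Prices in $H$}\label{alg:prices}
\begin{algorithmic}[1]
\State $F\gets\emptyset$, $M_0\gets\emptyset$
\For{$i=1,\ldots,N$}
\State $F_i\gets F\cup\{\text{rank $i$ edges with no endpoint in }K_1\cup\dots\cup K_{i-1}\}$
\State Augment $M_{i-1}$ to a maximum matching $M_i$ of $F_i$
\State $K_i\gets K(F_i)$
\State $F\gets\{\text{edges of $F_i$ with exactly one endpoint in }K_i\}$
\EndFor
\State \Return $y$, where $y(v)=\sum_{i:\,v\in K_i}B^{N-i}$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:prices}
Algorithm~\ref{alg:prices} returns an optimal cover $y$ of $H$ with $y(q)=\pi(q)$ for
every post $q$.
\end{lemma}

\begin{proof}
The graphs $F_i$ and the sets $K_i$ do not depend on the choice of maximum matchings.
Consider an edge of rank $j$. If it is never inserted, one of its endpoints lies in
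some $K_i$ with $i<j$ and has value at least $B^{N-i}>w_j$. Suppose that it is
inserted and then discarded in phase $i$. It has one endpoint in each of
$K_j,\ldots,K_{i-1}$ and two in $K_i$, so the values of its endpoints sum to at least
$\sum_{l=j}^{i}B^{N-l}+B^{N-i}>w_j$. Finally, if it survives phase $N$, it has exactly
one endpoint in each of $K_j,\ldots,K_N$ and none in an earlier set, so it is tight.
Thus $y$ is a cover.

Let $Z$ be empty or consist of one post. Starting from $J_0=\emptyset$, we construct
matchings $J_i$ of $F_i-Z$ such that every edge of $J_i$ survives phase $i$ and $J_i$
matches all of $(K_1\cup\dots\cup K_i)\setminus Z$. By induction $J_{i-1}$ lies in
$F_i-Z$. Augment it to a maximum matching $J_i$ of $F_i-Z$, which keeps all matched
vertices matched. By Lemma~\ref{lem:konig} we have $|J_i|=|K_i\setminus Z|$, and every
edge of $J_i$ has an endpoint in $K_i\setminus Z$. Hence each edge of $J_i$ has exactly
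one endpoint in $K_i$, and all of $K_i\setminus Z$ is matched. This completes the
induction. For $Z=\emptyset$ it also shows that $M_{i-1}\subseteq F_i$, as the
algorithm requires.

The matching $J_N$ consists of tight edges and matches every vertex of $H-Z$ with
positive value. By Lemma~\ref{lem:dual}, $W(H-Z)=\sum_{v\notin Z}y(v)$. Taking
$Z=\emptyset$ and $Z=\{q\}$ proves both claims. \qed
\end{proof}

\begin{lemma}\label{lem:time}
Let $d$ be the largest rank in a rank-maximal matching of $H$. In every price, the
digits after the $d$-th form a block of ones followed by a block of zeros, where
either block may be empty. All prices, each stored as $d$ digits and one integer, can
be computed and sorted in $O(\min(d\sqrt n,n)m)$ time.
\end{lemma}

\begin{proof}
We first find $d$ within the stated time by the algorithm of~\cite{IKMMP}.
Lemmas~\ref{lem:konig} and~\ref{lem:prices} give $W(H)=\sum_i|M_i|B^{N-i}$. Comparing
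digits, $|M_i|$ is the number of edges of rank at most $i$ in a rank-maximal matching.
So $M_i=M_d$ for all $i\ge d$. With the Hopcroft--Karp algorithm~\cite{HK}, phase $i$
takes $O(\min(\sqrt n,|M_i|-|M_{i-1}|+1)m)$ time. As $d\le n$, the first $d$ phases
take $O(\min(d\sqrt n,n)m)$ time.

From phase $d$ on the matching is fixed, and $K_i$ is determined by an alternating
search from the unmatched posts. The search moves from posts to applicants along
unmatched edges and back along matched edges, and $K_i$ consists of the applicants
reached and the posts not reached. A discarded edge is unmatched and joins an
applicant who has been reached to a post that has not. The search has not used it,
and later it could only lead to that same applicant. Hence the reached set only
grows, and we may ignore the deletions and simply resume the search when edges are
inserted. One flag per vertex tells whether it has belonged to some $K_i$. All
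remaining phases thus take $O(m)$ time together. A post has digit $1$ in these phases
until it is reached, and digit $0$ from then on.

Radix sort orders the prices in $O(dn)$ time, which is within the bound because
$n\le m$. \qed
\end{proof}

\subsection{Algorithm for Strategy `min max'}

\begin{algorithm}[ht]
\caption{Strategy `min max' for a coalition}\label{alg:minmax}
\begin{algorithmic}[1]
\For{each target $\mu$, in nondecreasing order of its largest true rank}
\State Compute and sort the prices in $G/\mu(C)$
\If{\eqref{eq:test} holds}
\State \Return the standard report for $\mu$ and the sorted order
\EndIf
\EndFor
\State \Return any report \Comment{every report has infinite value}
\end{algorithmic}
\end{algorithm}

A standard report is returned in the form of the target and the ordering shared by
all members.

\begin{theorem}\label{thm:time}
For rank-maximal matchings the following hold.
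\begin{enumerate}
\item For $k=1$, all securable posts and a strategy `min max' can be found in
$O(\min(c\sqrt n,n)m)$ time.
\item For every $k$, one can test in $O(\min(r\sqrt n,n)m)$ time whether a given
target is securable, and find a report that secures it if it is.
\item Algorithm~\ref{alg:minmax} finds a strategy `min max' with at most $N^k$ such
tests. If the true lists are strict and the optimal value is $\rho<\infty$, it makes
at most $\rho^k$ tests.
\end{enumerate}
\end{theorem}

\begin{proof}
For part~2, build $G/T$ in $O(m)$ time and apply Lemma~\ref{lem:time}, where
$d\le r$. Write the $j$-th inequality of~\eqref{eq:test} as
$\pi(\tau)<\pi(q_j)+(w_1-w_{k+j})$. The number $w_1-w_{k+j}$ is a block of ones
followed by a block of zeros. Since $B>2$, the addition produces no carries, and both
sides consist of $O(d)$ blocks of equal digits. Each inequality is therefore checked
in $O(d)$ time, and Theorem~\ref{thm:merge} gives the answer and the report.

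For part~1, apply Lemma~\ref{lem:time} once, to $G$. In the same way, $O(n)$
comparisons of cost $O(c)$ find the threshold $\theta$ of
Corollary~\ref{cor:threshold} and the posts priced below it. By
Corollary~\ref{cor:targets} it is optimal to secure the truly best of these posts. If
there is none, every report has infinite value.

Part~3 follows from Corollary~\ref{cor:targets} and Theorem~\ref{thm:merge}. There
are at most $N^k$ targets, and for strict true lists at most $\rho^k$ of them have
largest true rank at most $\rho$. \qed
\end{proof}

Algorithm~\ref{alg:minmax} is equally correct for other positive, strictly decreasing
weights. If they are given in binary, each test takes polynomial time, since the
prices can be obtained from their definition by at most $N+1$ maximum weight matching
computations.

\section{Hardness of Strategy `min max' for Large Coalitions}\label{sec:hard}

A given target is easy to test for every $k$. We now show that choosing the target is
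hard, even in instances to which strategy `leftover' applies.

\begin{theorem}\label{thm:hard}
Consider rank-maximal matchings in instances where all honest and all true lists are
strict and full, and $N\ge|A|+k$. Let $\rho$ be the value of a strategy `min max'.
\begin{enumerate}
\item It is NP-hard to distinguish $\rho\le6$ from $\rho>N/3$.
\item Deciding whether $\rho\le N/3$ is W[1]-hard with parameter $k$.
\item Unless ETH fails, this cannot be decided in time $\psi(k)\,n^{o(k/\log k)}$ for
any computable function $\psi$.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:leftover} gives $\rho\le N$ in these instances, so the gap in part~1
is the largest possible up to a constant factor.

\subsection{Construction}

We reduce from binary constraint satisfaction. An instance is a simple graph with $h$
vertices, called variables, and $\kappa$ edges, called constraints, together with a
nonempty alphabet $\Sigma$ and a set $R_f$ of allowed pairs of values for each
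constraint $f$. It is satisfiable if values can be assigned to the variables so that
every constraint receives an allowed pair. We assume that every variable has degree
at least three, so $\kappa>h$.

Let $R$ be the disjoint union of the sets $R_f$. The set $Q$ of {\em slots} consists
of all pairs (variable, value) and of $\kappa-h$ dummy elements. For $e\in R$, let
$\Gamma(e)$ contain the two slots specified by $e$ and all the dummies. For
$S\subseteq R$ put $\Gamma(S)=\bigcup_{e\in S}\Gamma(e)$.

A {\em selection} is a set $S\subseteq R$ with at most one element from each $R_f$. It
is a {\em solution} if it has $\kappa$ elements and they agree on the value of every
variable. Solutions exist exactly when the instance is satisfiable. A {\em placement}
of $S$ gives each $e\in S$ its own slot from $\Gamma(e)$.

\begin{lemma}\label{lem:hall}
Every selection $S$ has a placement. Some slot is used by all placements of $S$ if
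and only if $S$ is a solution.
\end{lemma}

\begin{proof}
Let $S'$ be a nonempty selection, and suppose that exactly $\beta$ variables occur in
none of its elements. These variables are incident with at least $3\beta/2$
constraints, so $|S'|\le\kappa-3\beta/2$. On the other hand,
$|\Gamma(S')|\ge(h-\beta)+(\kappa-h)=\kappa-\beta$. Hence $|\Gamma(S')|\ge|S'|$.
Equality holds exactly when $\beta=0$, $|S'|=\kappa$ and each variable contributes one
slot, that is, when $S'$ is a solution.

Hall's theorem now gives a placement of $S$. If $S$ is a solution, every placement
uses all of $\Gamma(S)$. Otherwise no subset of $S$ is a solution, so
$|\Gamma(S')|>|S'|$ for all nonempty $S'\subseteq S$. Then Hall's condition still
holds after any one slot is removed. \qed
\end{proof}

Put $\ell=|Q|+2$ and identify the slots with the numbers $2,\ldots,\ell-1$. Put
$\lambda=|R|+2|Q|$, so that $\lambda\ge\ell$. The posts are
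\begin{itemize}
\item the {\em fillers} $\phi_1,\ldots,\phi_\lambda$, the elements of $R$, and a post
$b_v$ for each slot $v$, which together form a set $X$;
\item the posts $z_1,\ldots,z_\lambda$, and a post $b'_v$ for each slot $v$.
\end{itemize}
Thus $N=3\lambda$. Let $t=|X|+1$ and note that $\ell<t\le N$. The lists of the honest
applicants begin as follows.
\begin{itemize}
\item For $1\le i\le\lambda$, applicant $g_i$ lists $\phi_i$, then the other fillers,
then the rest of $X$, and then $z_i$, which has rank $t$.
\item For $e\in R$, applicant $x_e$ lists $\phi_1,\ldots,\phi_\ell$, except that
$\phi_1$ is replaced by $e$, and $\phi_v$ is replaced by $b_v$ for each
$v\in\Gamma(e)$.
\item For $v\in Q$, applicant $o_v$ lists $\phi_1,\ldots,\phi_\ell$, except that
$\phi_v$ is replaced by $b_v$, and $\phi_\ell$ is replaced by $b'_v$.
\end{itemize}
The coalition has $k=\kappa+1$ members. The true list of member $u_0$ begins with
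$\phi_1,\ldots,\phi_\lambda$. For each constraint $f$, the true list of member $u_f$
begins with the elements of $R_f$ followed by all fillers. Every list is completed
arbitrarily to a strict full list. Since $|Q|\ge\kappa$, we have
$N-|A|=\lambda+|Q|\ge k$.

\subsection{Correctness}

\begin{lemma}\label{lem:reduction}
Let $T$ be a set of $k$ posts that consists of a selection $S$ and at least one
filler. A target with image $T$ is securable if and only if $S$ is a solution.
\end{lemma}

\begin{proof}
We first describe the optimal matchings of $G/T$. On the vertices of $G/T$ define
\begin{gather*}
y(g_i)=w_t,\qquad y(x_e)=y(o_v)=w_\ell,\\
y(\tau)=y(\phi_i)=w_1-w_t,\qquad y(e)=w_1-w_\ell,\qquad y(b_v)=w_v-w_\ell,
\end{gather*}
and $y(z_i)=y(b'_v)=0$. We check the edges.
\begin{itemize}
\item An edge from the arbitrary part of a list weighs less than the value of its
applicant, so it is slack.
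\item An edge from $x_e$ or $o_v$ to a filler or to $\tau$ is slack, because
$w_\ell+w_1-w_t>w_1$.
\item The endpoints of an edge from $g_i$ to a filler or to $\tau$ have total value
$w_1$. The edge is tight if it has rank one and slack otherwise.
\item An edge from $g_i$ to any other post of $X\setminus T$ has rank greater than
$\lambda\ge\ell$, while the post has value at least $w_{\ell-1}-w_\ell>w_\ell$. It is
slack.
\item The remaining edges are tight. They are $(g_i,z_i)$, $(x_e,e)$ for $e\notin S$,
$(x_e,b_v)$ for $v\in\Gamma(e)$, $(o_v,b_v)$ and $(o_v,b'_v)$.
\end{itemize}
So $y$ is a cover. It is positive on all applicants, on $\tau$ and on $X\setminus T$.
The matchings of tight edges that match all these vertices are exactly those of the
following form.
\begin{itemize}
\item Each $\phi_i\notin T$ is matched to $g_i$, and each $e\in R\setminus S$ to $x_e$.
\item One applicant $g_i$ with $\phi_i\in T$ receives $\tau$, and every other such
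applicant receives his post $z_i$.
\item The applicants $x_e$ with $e\in S$ receive posts $b_v$ according to a placement
of $S$. Applicant $o_v$ receives $b'_v$ if the placement uses $v$, and $b_v$ otherwise.
\end{itemize}
Such matchings exist by Lemma~\ref{lem:hall}. By Lemma~\ref{lem:dual}, $y$ is optimal,
these are all the optimal matchings, and $\pi\ge y$ on the posts. Moving the
applicant $g_i$ who holds $\tau$ to the unmatched post $z_i$ costs $w_1-w_t$.
Therefore $\pi(\tau)=w_1-w_t$, and~\eqref{eq:test} reduces to
\[
\pi(q_j)+w_t>w_{k+j}\qquad(1\le j\le N-k).
\]

If $k+j>t$, this holds because prices are nonnegative. If $k+j<t$, take an applicant
$g_i$ with $\phi_i\in T$. At least $j$ of the first $k+j$ posts on his list belong to
$X\setminus T$. His edge to each such post $q$ is slack, so
$\pi(q)+w_t\ge y(q)+w_t>w_{k+j}$. Hence the inequality holds for $q_j$ as well.

Only the case $k+j=t$ is left. It requires at least $t-k$ posts outside $T$ to have
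positive price. The set $X\setminus T$ supplies exactly $t-k-1$ of them. So the target
is securable if and only if some post of $P\setminus X$ is matched by every optimal
matching of $G/T$. No post $z_i$ has this property, since $g_i$ can receive $\phi_i$ or
$\tau$. The post $b'_v$ has it exactly when every placement of $S$ uses $v$.
Lemma~\ref{lem:hall} completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:hard}]
Suppose that there is a solution $S$. Assign $\phi_1$ to $u_0$ and the element of
$S\cap R_f$ to $u_f$. This target is securable by Lemma~\ref{lem:reduction}, so
$\rho\le\max_f|R_f|\le\lambda$. Conversely, suppose that $\rho\le\lambda$. By
Corollary~\ref{cor:targets} some securable target gives $u_0$ a filler and gives each
$u_f$ a filler or an element of $R_f$. By Lemma~\ref{lem:reduction} its image contains
a solution. Thus $\rho\le\max_f|R_f|\le N/3$ for satisfiable instances, and $\rho>N/3$
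for unsatisfiable ones. The construction takes polynomial time, with
$n=O(\kappa|\Sigma|^2)$ and $k=\kappa+1$.

For part~1 we start from $3$-colourability. It stays NP-hard for graphs of minimum
degree at least three, because vertices of smaller degree can be deleted one after
another. Each constraint allows the six pairs of distinct colours.

For part~2 we start from the W[1]-hard problem of finding a clique on $h\ge4$ vertices.
The constraint graph is the complete graph on $h$ variables, the alphabet is the vertex
set of the given graph, and the allowed pairs are the pairs of adjacent vertices. Here
$k=\binom h2+1$.

For part~3 we use a theorem of Marx~\cite{Marx}, in the form given
in~\cite[Theorem~1.4]{KMPS}. Unless ETH fails, instances with $\kappa$ constraints and a
$3$-regular constraint graph cannot be solved in time
$\psi(\kappa)|\Sigma|^{o(\kappa/\log\kappa)}$ for any computable $\psi$. An algorithm as
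in part~3, combined with our reduction, would have such a running time. \qed
\end{proof}

\end{document}
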